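# About $n/\lambda_0^2$ nodes suffice, and can be necessary, for a smooth sign-symmetric network to learn most real labels via gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Golikov gave $n^2\ln(n/\delta)/\lambda_0^2$ as a sufficient width for gradient flow on the input layer of a two-layer network to fit $n$ points with probability $1-\delta$. Here $\lambda_0$ is the least eigenvalue of the limiting Gramian matrix. We determine how far this width can be lowered when the inputs are arbitrary points of the unit ball and the labels are uniform on $(-1,1)^n$. Suppose that the activation has bounded derivatives of all orders, and that either it is odd or the output signs sum to zero. Then for $\exp(-n)\le\delta\le1/2$, width $n\ln(1/\delta)/\lambda_0^2$ suffices up to a factor $(n/\lambda_0)^{\varepsilon}$. For one fixed activation of this kind and polynomially small $\lambda_0$, we construct inputs showing that this is optimal in all three parameters, up to the same factor. Without the symmetry assumption, nearly quadratic width can be necessary.

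## 1. Introduction

Neural networks trained by gradient methods fit their training data even when the labels are replaced by noise [9]. How many nodes does this take?

The standard convergence theorems treat all bounded labels at once. They are stated in terms of the number $n$ of examples, the failure probability $\delta$, and the least eigenvalue $\lambda_0$ of a Gramian matrix built from the inputs. For ReLU, Du et al. [2] obtained the width $n^6/(\lambda_0^4\delta^3)$, and Song and Yang [3] lowered it to $n^4/\lambda_0^4$ up to logarithms. For activations with two bounded derivatives, Das and Golikov [1] gave the width $n^2\ln(n/\delta)/\lambda_0^2$. They conjectured that their technique could go no further.

We show that for most labels one factor of $n$ can be removed, and that essentially nothing more can be removed. The improvement needs more smoothness than [1] and a sign symmetry of the network. It needs nothing of the inputs beyond bounded norm and $\lambda_0>0$. For example, consider a tanh network with exactly the initialization of [1] and labels uniform on $(-1,1)^n$. It learns them with probability $0.99$ at width $n/\lambda_0^2$ times a polylogarithm.

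The matching example uses a smoothed hard tanh and inputs with small $\lambda_0$. On these inputs a bounded number of nodes can represent every label vector in the cube. Yet slightly below our threshold, gradient flow usually never approaches zero loss.

## 2. The activation functions and statement of the main result

### 2.1. Set-up

Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$, and let $y\in\mathbb R^n$. As in [1], put
$$f(W,x,a)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad L(W)=\frac12\sum_{i=1}^n\big(y_i-f(W,x_i,a)\big)^2 .$$
The initial weights $w_r(0)\sim N(0,I_d)$ are independent of one another and of $y$. The signs $a_r\in\{-1,1\}$ are deterministic or independent of $(W(0),y)$, and are not trained. The input weights follow the gradient flow $\dot W=-\nabla L(W)$.

Write $u_i(t)=f(W(t),x_i,a)$, and let $e(t)=y-u(t)$ be the residual. Let $\lambda_0$ be the least eigenvalue of the matrix
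$$H^\infty_{ij}=\mathbb E_{z\sim N(0,I_d)}\big[\sigma'(z^Tx_i)\sigma'(z^Tx_j)\big]\,x_i^Tx_j .$$
Positivity of $\lambda_0$ is a hypothesis here. Contrary to [1, Theorem 4.6(a)], it does not follow from the inputs being distinct: take $\sigma$ odd and $x_2=-x_1$.

**Assumptions on the activation function and the signs.**

* **(A1)** $\sigma\in C^\infty$, and $M_k:=\sup|\sigma^{(k)}|$ is finite for every $k\ge1$.
* **(A2)** Either $\sigma$ is odd, or $\sum_r a_r=0$.

Thus tanh is allowed with any signs. Softplus and the logistic function are allowed with balanced signs, which are also used in [4].

For the lower bounds we fix a smooth odd function $\sigma_*$ whose derivative equals $1$ on $[0,1]$, decreases strictly on $[1,2]$, and vanishes on $[2,\infty)$. It satisfies (A1) and (A2), and $|\sigma_*|\le\sigma_*(2)<2$.

**Theorem A.** *Let $0<\varepsilon<1$, $n\ge3$, $0<\lambda\le1$ and $\exp(-n)\le\delta\le1/2$. Put*
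$$m_*=\frac{n\ln(1/\delta)}{\lambda^2}.$$

**(a)** *Assume (A1) and (A2). Take any inputs with $\lambda_0\ge\lambda$, and let $y$ be uniform on $(-1,1)^n$. If $m\ge C(\sigma,\varepsilon)\,(n/\lambda)^\varepsilon m_*$, then with probability at least $1-\delta$,*
$$\|e(t)\|^2\le\exp(-\lambda_0t)\,\|e(0)\|^2\qquad\text{for all }t\ge0 .$$
*For tanh, softplus and the logistic function, still under (A2), the factor $(n/\lambda)^\varepsilon$ may be replaced by $\ln^5(n/\lambda)$.*

**(b)** *Let $\sigma=\sigma_*$, $n\ge n_0(\varepsilon)$ and $\lambda\le n^{-\varepsilon}$. There are inputs in $\mathbb R^{n+1}$, depending only on $n,\lambda,\varepsilon$, with $\lambda_0\ge\lambda$ and the following property. Let the signs be arbitrary, let $y$ be uniform on $(-1,1)^n$, and suppose*
$$C(\varepsilon)\,n\le m\le(n/\lambda)^{-\varepsilon}m_* .$$
*Then with probability greater than $\delta$ we have $\inf_tL(W(t))\ge c\ln(1/\delta)$, where $c>0$ is absolute. Nevertheless $\min_WL(W)=0$ for every $y\in[-1,1]^n$.*

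**(c)** *Keep the hypotheses on $n,\lambda$ and the inputs of (b). Take $\sigma=1+\sigma_*$ and independent uniform signs. If $C(\varepsilon)n\le m\le(n/\lambda)^{2-\varepsilon}$, then for every $y\in[-1,1]^n$ we have $\inf_tL(W(t))\ge n/800$ with probability at least $3/4$.*

The range of widths in (b) is nonempty for large $n$, since its upper end is at least $n^{1+\varepsilon(1-\varepsilon)}\ln2$. Parts (a) and (b) therefore identify the threshold as $m_*$, up to the factor $(n/\lambda)^{\pm\varepsilon}$. It is linear in $n$ for fixed $\delta$, and reaches the quadratic order of [1] when $\delta$ is exponentially small. Part (c) shows that (A2) cannot be dropped from (a).

### 2.2. How these bounds compare with the available ones

The closest earlier upper bound is that of Oymak and Soltanolkotabi [4, Theorem 2.1]. For smooth activations, unit inputs and balanced signs, it gives a width of order $n\|X\|^2/\lambda^2$. Here $X$ is the input matrix and $\lambda$ is an explicit lower bound for $\lambda_0$. Their result holds for all labels. However, $\|X\|^2\ge n/d$ for unit inputs, and $\|X\|^2$ has order $n$ when the inputs share a common component, as they do when a bias coordinate is appended. Theorem A(a) removes this factor for most labels.

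Munteanu et al. [5] reach $n^2/\lambda_0^2$ for ReLU, with paired initial weights and without the normalization $1/\sqrt m$. Their lower bound for the squared loss is $\Omega(n)$, and it concerns what the network can represent. Song et al. [6] obtain about $n^{3/2}$ when both layers are trained, under further hypotheses. Daniely [7] and Bombari et al. [8] obtain a nearly linear number of parameters, but for random inputs and rescaled initializations. We know of no published nearly linear bound for arbitrary inputs in the model above, and of no published lower bound matching one in $n$, $\lambda_0$ and $\delta$.

As in [1, 2], we prove convergence by keeping the Gramian matrix positive definite. Those papers bound the speed of a neuron by $\sqrt{n/m}\,\|e(t)\|$, which allows the residual to align with that neuron. We show that $e(t)$ behaves like a Gaussian vector, which saves a factor $\sqrt n$. The main step is to prove that, on a set of large probability, $e(t)$ is a Lipschitz function of the labels and initial weights with a dimension-free constant.

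Gaussian concentration is applied in [1] to the entries of the initial Gramian matrix, whereas we apply it to the trained network. Concentration of a dynamical system through Lipschitz dependence on a good set is familiar from spin glasses [10]. The idea that gradient iterates avoid alignment with individual directions appears, with a different proof, in [11]. Matrix concentration was used for the initial Gramian matrix in [3, 4].

Section 3 lists the tools we need. Theorem A is proved in Section 4.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. Throughout, $G\sim N(0,I_n)$.

### 3.1. Lipschitz functions of Gaussian vectors

**Theorem 3.1.** *Let $Z$ be a standard Gaussian vector and let $F$ be $\kappa$-Lipschitz.*

(a) *If $F$ is real valued, then $\operatorname{Var}F(Z)\le\kappa^2$ and $\mathbb P[|F(Z)-\mathbb EF(Z)|\ge s]\le2\exp(-s^2/2\kappa^2)$. Hence $\|F(Z)-\mathbb EF(Z)\|_{L^p}\le C\kappa\sqrt p$ for $p\ge1$.*

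(b) *If $F$ takes values in $\mathbb R^n$ and $\Psi:\mathbb R^n\to[0,\infty)$ is convex, then*
$$\mathbb E\Psi\big(F(Z)-\mathbb EF(Z)\big)\le\mathbb E\Psi\big(\tfrac\pi2\kappa G\big).$$

Part (a) is [14, Theorems 3.20 and 5.6]. For (b), the Maurey–Pisier inequality [12, Theorem 2.2] bounds the left side by $\mathbb E\Psi(\frac\pi2DF(Z)Z')$, where $Z'$ is an independent copy of $Z$. Given $Z$, the vector $DF(Z)Z'$ is Gaussian with covariance at most $\kappa^2I$. Jensen's inequality then gives (b).

We use three more classical facts.

* *Kirszbraun's theorem.* A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
* *The Sudakov–Fernique inequality* [15, Theorem 7.2.11]. If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
* *The Hermite expansion.* Let $g$ have bounded derivatives of orders $1,\dots,k$, and let $h_j$ be the squared Gaussian $L^2$ norm of its Hermite component of degree $j$. Then
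$$\mathbb E\|\nabla^kg(Z)\|_F^2=\sum_j(j)_k\,h_j,\qquad (j)_k:=j(j-1)\cdots(j-k+1).\tag{1}$$

### 3.2. Extreme eigenvalues of sums of random matrices

The following is a consequence of the matrix Chernoff inequality [13, Theorem 1.1].

**Theorem 3.2.** *Let $Y_1,\dots,Y_m$ be i.i.d. symmetric $n\times n$ matrices with $0\preceq Y_r\preceq\varrho I$, and let $\bar Y$ be their average.*

* *If $\mathbb EY_1=I$, then $\bar Y\succeq0.9I$ except with probability $n\exp(-m/200\varrho)$.*
* *If $\mathbb EY_1\preceq\mu I$ with $\mu\ge1$, then $\bar Y\preceq2\mu I$ except with the same probability.*

## 4. The Gramian matrix and the dynamics of the residual

For $v\in\mathbb R^n$ define
$$g_v(w)=\sum_iv_i\sigma(w^Tx_i),\qquad J_Wv=\frac1{\sqrt m}\big(a_r\nabla g_v(w_r)\big)_{r\le m}\in\mathbb R^{md}.$$
The Gramian matrix is $\mathcal C[W]=J_W^TJ_W$. Put
$$\|v\|_H^2=v^TH^\infty v=\mathbb E_{z\sim N(0,I_d)}\|\nabla g_v(z)\|^2 .$$
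For every $w$ we have $\|\nabla^kg_v(w)\|_F\le M_k\sqrt n\|v\|$. The flow reads
$$\dot W=J_We,\qquad\dot e=-\mathcal C[W]e .$$
In particular $\|e(t)\|$ is nonincreasing, and the flow exists for all $t\ge0$.

Until the end of Subsection 4.1, let $n,\lambda,\delta$ be as in Theorem A, with $\lambda_0\ge\lambda$. We condition on the signs and assume (A2). In place of (A1), assume that $\sigma\in C^K$ for some $K\ge3$, and that $B\ge\max(1,M_1,M_2,M_3)$ and $\beta\ge\sqrt K$ satisfy
$$M_k\le B\beta^{k-1}\quad(2\le k<K),\qquad M_K\sqrt n\le\sqrt\lambda\,\beta^{K-1}.\tag{2}$$
In this part, constants $C$ depend only on $B$.

Write the uniform labels as $y_i=2\Phi(\zeta_i)-1$, where $\zeta\sim N(0,I_n)$ and $\Phi$ is the normal distribution function. This map is odd and $1$-Lipschitz. The trajectory is then a function of the standard Gaussian vector $\omega=(W(0),\zeta)$.

Assumption (A2) provides a finite group $\Gamma$ of linear isometries of $\omega$-space and a surjective homomorphism $\chi:\Gamma\to\{\pm1\}$ such that
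$$e(t,\gamma\omega)=\chi(\gamma)\,e(t,\omega)\qquad(\gamma\in\Gamma).\tag{3}$$

* If $\sigma$ is odd, replace $w_r$ by $a_rw_r$, so that all signs are $+1$. Let $\Gamma$ be generated by the permutations of neurons, with $\chi=1$, and by $\omega\mapsto-\omega$, with $\chi=-1$.
* If the signs are balanced, let $\Gamma$ contain the permutations preserving all signs, with $\chi=1$. Its other elements are the permutations reversing all signs combined with $\zeta\mapsto-\zeta$, with $\chi=-1$.

Each of these maps preserves the loss and multiplies the residual by $\chi$, which proves (3).

Our first lemma says that higher derivatives of $g_v$ are small whenever its gradient is small.

**Lemma 4.1.** *For $2\le k<K$ and $z\sim N(0,I_d)$, we have $\mathbb E\|\nabla^kg_v(z)\|_F^2\le2^k\beta^{2k-2}\|v\|_H^2$.*

*Proof.* If $j\le2\beta^2$, then $(j)_k\le(2\beta^2)^{k-1}j$. If $j>2\beta^2$, each of the numbers $j-k,\dots,j-K+1$ exceeds $\beta^2$, so $(j)_k\le\beta^{2k-2K}(j)_K$. By (1), the expectation is at most
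$$(2\beta^2)^{k-1}\|v\|_H^2+\beta^{2k-2K}M_K^2\,n\|v\|^2 .$$
By (2) and $\lambda\|v\|^2\le\|v\|_H^2$, the second term is at most $\beta^{2k-2}\|v\|_H^2$. ∎

Let $\mathcal E$ be the event on which $\|e(0)\|\le4Bn$, $\;0.9H^\infty\preceq\mathcal C[W(0)]\preceq2H^\infty$, and
$$\frac1m\sum_r\ \sup_{\|z-w_r(0)\|\le1/\beta}\|\nabla^2g_v(z)\|^2\le(15\beta)^2\|v\|_H^2\quad\text{for all }v\in\mathbb R^n.\tag{4}$$

**Theorem 4.2.** *If $m\ge600B^2(n/\lambda)\ln(12n/\delta)$, then $\mathbb P[\mathcal E]\ge1-\delta/2$.*

*Proof.* Each $e_i(0)$ is centered by (3), and is $\sqrt2B$-Lipschitz in $\omega$. So all $|e_i(0)|$ are at most $4B\sqrt n$, except with probability $2n\exp(-4n)\le\delta/4$.

Next consider the quadratic form
$$q_w(v)=\sum_{k=2}^{K-1}\frac{\|\nabla^kg_v(w)\|_F^2}{(k-2)!\,\beta^{2k-2}} .$$
Lemma 4.1 gives $\mathbb Eq_z(v)\le30\|v\|_H^2$. By (2), both $q_w(v)$ and $\|\nabla g_v(w)\|^2$ are at most $3B^2(n/\lambda)\|v\|_H^2$ for every $w$.

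Conjugate the matrices of these two forms by $(H^\infty)^{-1/2}$ and apply Theorem 3.2. Except with probability $\delta/4$, we obtain the stated bounds on $\mathcal C[W(0)]$, together with
$$\frac1m\sum_rq_{w_r(0)}(v)\le60\|v\|_H^2\quad\text{for all }v.$$
For $\|z-w\|\le1/\beta$, Taylor's formula, the Cauchy–Schwarz inequality and (2) give
$$\|\nabla^2g_v(z)\|\le\sum_{k=2}^{K-1}\frac{\beta^{2-k}}{(k-2)!}\|\nabla^kg_v(w)\|_F+\beta^{2-K}M_K\sqrt n\|v\|\le\beta\sqrt{3q_w(v)}+\beta\|v\|_H .$$
Since $\sqrt{180}+1<15$, inequality (4) follows. ∎

Put $R=1/(100\beta)$. Say that $W$ is *near* $\omega$ if $\|w_r-w_r(0)\|\le R$ for every $r$.

**Lemma 4.3.** *Let $W$ be near $\omega\in\mathcal E$.*

(a) *We have $\frac12H^\infty\preceq\mathcal C[W]\preceq4H^\infty$.*

(b) *If $W'$ is near any $\omega'\in\mathcal E$, then for all $v$,*
$$\frac1{\sqrt m}\sum_r\|\nabla g_v(w_r)-\nabla g_v(w_r')\|\le33\beta\,\|J_Wv\|\,\|W-W'\| .$$

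*Proof.* By (4), $\|J_Wv-J_{W(0)}v\|\le0.15\|v\|_H$. This proves (a), because $\sqrt{0.9}-0.15>1/\sqrt2$ and $\sqrt2+0.15<2$.

For (b), let $\tau_r=\|\nabla g_v(w_r)-\nabla g_v(w_r')\|/\|w_r-w_r'\|$, with $0/0=0$. If $\|w_r-w_r'\|\le1/(2\beta)$, the segment joining these points lies within $1/\beta$ of $w_r(0)$. Then $\tau_r^2$ is at most the supremum in (4). Otherwise
$$\tau_r\le2\beta\big(\|\nabla g_v(w_r)\|+\|\nabla g_v(w_r')\|\big).$$
Using (4), and (a) for both $W$ and $W'$, we get
$$\Big(\frac1m\sum_r\tau_r^2\Big)^{1/2}\le(15+8)\beta\|v\|_H\le33\beta\|J_Wv\| .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### 4.1. Convergence of gradient flow for most labels

The following seminorm measures the effect of a residual $v$ on a neuron that starts at $w$:
$$N_w(v)=\sup_{\|z-w\|\le1}\Big(\|\nabla g_v(z)\|+\sup_{z'\ne z}\frac{\|\nabla g_v(z')-\nabla g_v(z)\|}{\|z'-z\|}\Big).$$
Here $z'$ ranges over all of $\mathbb R^d$. In the Appendix we prove that, for every $w$ and every $p\ge1$,
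$$N_w(v)\le2B\sqrt n\,\|v\|,\qquad\|N_w(G)\|_{L^p}\le C\sqrt{np}.\tag{5}$$
Since $\|G\|$ is about $\sqrt n$, the second bound saves a factor $\sqrt n$ over the first. Define
$$\nu(t)=\frac1{\sqrt m}\max_rN_{w_r(0)}(e(t)),\qquad T=\frac2\lambda\ln(4Bn),$$
$$\mathcal G_t=\mathcal E\cap\Big\{\int_0^t\nu(s)^2ds\le\frac{R^2}{4T}\Big\}\qquad(0\le t\le T).$$
On $\mathcal G_t$ we have $\int_0^t\nu\le R/2$. A neuron within distance $1$ of its starting point has speed at most $\nu$. By continuity, on $\mathcal G_t$,
$$\|\dot w_r(s)\|\le\nu(s),\qquad\|w_r(s)-w_r(0)\|\le R/2\qquad(s\le t,\ r\le m).\tag{6}$$
The sets $\mathcal G_t$ are $\Gamma$-invariant. This follows from (3) and, for odd $\sigma$, from $g_v(-w)=-g_v(w)$.

**Lemma 4.4.** *For $0<t\le T$, the map $\omega\mapsto e(t,\omega)$ is $\kappa_t$-Lipschitz on $\mathcal G_t$, where $\kappa_t^2=3(1+1/t)$.*

*Proof.* Take any $\omega,\omega'\in\mathcal G_t$, and mark the second trajectory with primes. Put
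$$\Delta=W-W',\qquad v=e-e',\qquad D=\|\Delta(0)\|^2+t\|y-y'\|^2 .$$

*Step 1: a bound on average over time.* The definition of $N_w$ and (6) give
$$\big|\nabla g_e(w_r)^T(w_r-w_r')-g_e(w_r)+g_e(w_r')\big|\le\tfrac12\sqrt m\,\nu\,\|w_r-w_r'\|^2 .$$
Summing with weights $a_r/\sqrt m$ yields
$$|\langle\Delta,J_We\rangle-e^T(u-u')|\le\tfrac12\nu\|\Delta\|^2 .$$
In the same way, $|\langle\Delta,J_{W'}e'\rangle-e'^T(u-u')|\le\frac12\nu'\|\Delta\|^2$. Since $u-u'=y-y'-v$,
$$\begin{aligned}\frac d{ds}\|\Delta\|^2&\le2v^T(y-y'-v)+(\nu+\nu')\|\Delta\|^2\\&\le\|y-y'\|^2-\|v\|^2+(\nu+\nu')\|\Delta\|^2 .\end{aligned}$$
As $\int_0^t(\nu+\nu')\le R<\ln2$, Grönwall's inequality gives
$$\|\Delta(s)\|^2+\int_0^s\|v\|^2\le2D\qquad(s\le t).\tag{7}$$

*Step 2: a bound at time $t$.* Write $J=J_W$ and $J'=J_{W'}$. Then
$$\frac12\frac d{ds}\|v\|^2=-\|Jv\|^2-\langle Jv,(J-J')e'\rangle-\langle(J-J')v,J'e'\rangle .$$
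The definition of $\nu'$ gives $\|(J-J')e'\|\le\nu'\|\Delta\|$. Each block of $J'e'=\dot W'$ has norm at most $\nu'$. So Lemma 4.3(b) bounds the last inner product by $33\beta\nu'\|Jv\|\|\Delta\|$ in absolute value. Therefore
$$\frac12\frac d{ds}\|v\|^2\le-\|Jv\|^2+34\beta\nu'\|Jv\|\|\Delta\|\le(17\beta)^2\nu'^2\|\Delta\|^2 .$$
Integrate from $s$ to $t$, using (7) and the definition of $\mathcal G_t$:
$$\|v(t)\|^2\le\|v(s)\|^2+(17\beta R)^2\frac DT\le\|v(s)\|^2+\frac Dt .$$
Averaging over $s\in[0,t]$ and using (7) again gives $\|v(t)\|^2\le3D/t\le\kappa_t^2\|\omega-\omega'\|^2$. ∎

**Lemma 4.5.** *If $m\ge2n$, $p\ge\ln m$ and $0<t\le T$, then*
$$\|\mathbf 1_{\mathcal G_t}\nu(t)\|_{L^p}\le C\kappa_t\sqrt{np/m}.$$

*Proof.* Extend $e(t,\cdot)$ from $\mathcal G_t$ to a $\kappa_t$-Lipschitz map $F^0$ by Kirszbraun's theorem, and set
$$F(\omega)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\chi(\gamma)F^0(\gamma\omega).$$
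This map is $\kappa_t$-Lipschitz, and it equals $e(t)$ on $\mathcal G_t$ by (3). It also satisfies $F(\gamma\omega)=\chi(\gamma)F(\omega)$. Hence $\mathbb EF=0$, and Theorem 3.1(a) gives $\mathbb E\|F\|^2\le n\kappa_t^2$.

Let $\phi_r=\mathbb E[F\mid w_r(0)]$. These are the projections of $F$ onto mutually orthogonal subspaces of $L^2$, namely the centered functions of a single $w_r(0)$. Thus
$$\sum_r\mathbb E\|\phi_r\|^2\le n\kappa_t^2 .$$
Exchanging two neurons of equal sign leaves $F$ unchanged, so each value in this sum occurs at least $m/2$ times. It follows that $\mathbb E\|\phi_r\|^2\le2n\kappa_t^2/m\le\kappa_t^2$.

Now $\|\phi_r\|$ is a $\kappa_t$-Lipschitz function of $w_r(0)$. Theorem 3.1(a) and the first bound in (5) give
$$\|N_{w_r(0)}(\phi_r)\|_{L^p}\le C\kappa_t\sqrt{np}.$$
Conditionally on $w_r(0)=w$, the map $F-\phi_r$ is a centered $\kappa_t$-Lipschitz function of the remaining Gaussian variables. Theorem 3.1(b) with $\Psi=N_w^p$ and the second bound in (5) give
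$$\|N_{w_r(0)}(F-\phi_r)\|_{L^p}\le C\kappa_t\sqrt{np}.$$
Add the two estimates. Taking the maximum over $r$ costs a factor $m^{1/p}\le3$. ∎

**Proposition 4.6.** *Assume (A2) and (2). There is $C_0=C_0(B)$ such that, if*
$$m\ge C_0\,\beta^2\,\frac{n\ln^2n}{\lambda^2}\,\ln\frac m\delta,\tag{8}$$
*then with probability at least $1-\delta$ we have $\mathcal C[W(t)]\succeq\frac12H^\infty$ for all $t\ge0$. On this event $\|e(t)\|^2\le\exp(-\lambda_0t)\|e(0)\|^2$.*

*Proof.* For large $C_0$, condition (8) implies $m\ge12n$ and the hypothesis of Theorem 4.2. Put
$$p=2\ln(2m/\delta),\qquad I=\int_0^T\mathbf 1_{\mathcal G_t}\,\nu(t)^2dt .$$
On $\mathcal E\setminus\mathcal G_T$, the integral $\int_0^t\nu^2$ reaches $R^2/(4T)$ before time $T$, and $\omega\in\mathcal G_t$ until then. So $I\ge R^2/(4T)$ on this event.

For $t\le n^{-2}$ we use the bound $\nu(t)^2\le Cn^3/m$, which holds on $\mathcal E$ by (5). For larger $t$ we use Lemma 4.5. Minkowski's inequality and $T\ge2\ln n$ give
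$$\|I\|_{L^{p/2}}\le\frac{Cn}m+\frac{Cnp}m\int_{n^{-2}}^T\Big(1+\frac1t\Big)dt\le\frac{CnpT}m .$$
By (8), the right side is at most $R^2/(12T)$. Markov's inequality gives $\mathbb P[\mathcal E\setminus\mathcal G_T]\le3^{-p/2}\le\delta/2$. Hence $\mathbb P[\mathcal G_T]\ge1-\delta$.

Fix $\omega\in\mathcal G_T$. Suppose there is a first time $t_1$ at which some neuron is at distance $R$ from its starting point. By (6), $t_1>T$. Up to time $t_1$, Lemma 4.3(a) gives $\|e(t)\|\le4Bn\exp(-\lambda t/2)$. So between $T$ and $t_1$ each neuron moves by at most
$$B\sqrt{\frac nm}\int_T^\infty4Bn\exp(-\lambda t/2)\,dt=\frac{2B}\lambda\sqrt{\frac nm}<\frac R2 .$$
Together with (6), this contradicts the choice of $t_1$. Lemma 4.3(a) therefore applies at all times. ∎

### 4.2. A dataset on which gradient flow gets stuck

In this subsection $\sigma=\sigma_*$, $\lambda\le n^{-\varepsilon}$, and $n$ is large in terms of $\varepsilon$. The signs are fixed and arbitrary. A bar denotes the average of the coordinates of a vector. Put
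$$\theta=\varepsilon/100,\qquad Q=n/\lambda,\qquad\rho=\sqrt{2(1-7\theta)\ln Q},\qquad n_1=\lfloor n/3\rfloor .$$
Let $s_i=1$ for $i\le n_1$, and $s_i=-n_1/(n-n_1)\in[-\frac12,0)$ for $i>n_1$. Let $\xi_i$ be the projection of the $i$-th coordinate vector of $\mathbb R^n$ onto $\mathbf 1^\perp$. The inputs are
$$x_i=\frac1\rho\Big(s_i,\ \frac\theta2\,\xi_i\Big)\in\mathbb R^{1+n}.$$
They lie in the unit ball, and $\sum_ix_i=0$. A neuron whose preactivations all lie in $[-1,1]$ acts linearly, so it contributes nothing to $\bar u$. We will see that the other neurons are numerous enough to give $\lambda_0\ge\lambda$, but too few to fit $\bar y$.

Call $w$ *inner* if $\max_i|w^Tx_i|\le1-\theta$. For a standard Gaussian vector $w=(z,z')\in\mathbb R\times\mathbb R^n$, let $U$ be the event $\max_i|\xi_i^Tz'|\le2\rho$. Then
$$\mathbb P[U^c]\le2n\exp(-2\rho^2)\le1/Q,$$
and on $U$ we have $|w^Tx_i-s_iz/\rho|\le\theta$ for all $i$. Hence
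$$p_0:=\mathbb P[w\text{ is not inner}]\le\mathbb P[|z|>(1-2\theta)\rho]+1/Q\le3Q^{-1+11\theta}.\tag{9}$$
Let $V=U\cap\{1+2\theta\le z/\rho\le1+3\theta\}$. Since $(1+3\theta)^2(1-7\theta)\le1-\theta$,
$$\mathbb P[V]\ge\frac12\cdot\frac{\theta\rho}{\sqrt{2\pi}}\,Q^{-1+\theta}\ge Q^{-1+\theta}.\tag{10}$$
On $V$ we have $w^Tx_i\ge1+\theta$ for $i\le n_1$, and $|w^Tx_i|\le1$ for $i>n_1$.

**Lemma 4.7.** *These inputs satisfy $\lambda_0\ge\lambda$.*

*Proof.* Let $\eta=1-\sigma_*'(1+\theta)\in(0,1]$. Write a unit vector as $v=\alpha\mathbf 1/\sqrt n+v_\perp$, with $v_\perp\perp\mathbf 1$.

Suppose first that $\|v_\perp\|\ge\eta/16$. At an inner point $w$, the last $n$ coordinates of $\nabla g_v(w)=\sum_iv_ix_i$ form the vector $\theta v_\perp/(2\rho)$. Since $p_0\le1/2$, we get $\|v\|_H^2\ge\frac12(\theta\eta/(32\rho))^2$.

Otherwise $|\alpha|\ge1/2$. As $\sum_is_i=0$, on $V$ we have
$$\sum_is_i\sigma_*'(w^Tx_i)\le-n_1\eta\le-n\eta/4 .$$
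So on $V$ the first coordinate of $\nabla g_v(w)$ has absolute value at least
$$\frac{\sqrt n}\rho\Big(\frac{|\alpha|\eta}4-\|v_\perp\|\Big)\ge\frac{\eta\sqrt n}{16\rho}.$$
By (10), $\|v\|_H^2\ge\lambda Q^\theta(\eta/(16\rho))^2$.

Thus $\lambda_0\ge c(\varepsilon)\min(1,\lambda Q^\theta)/\ln Q$. This exceeds $\lambda$ for large $n$, because $n\le Q\le\lambda^{-1-1/\varepsilon}$. ∎

**Lemma 4.8.** *Let $m\ge C(\varepsilon)n$. With probability at least $0.98$ over $W(0)$, the following holds for all $y\in[-11,11]^n$ and all $t\ge0$:*
$$|\bar u(t)|\le\sqrt m\,Q^{-1+\varepsilon/4}.$$

*Proof.* Let $k$ be the number of neurons that are not inner at time $0$. Since $\sigma_*$ is odd and bounded by $2$, we have $\mathbb E\|u(0)\|^2\le4n$. By Markov's inequality, with probability at least $0.98$,
$$k\le100mp_0\le m/2\qquad\text{and}\qquad\|u(0)\|\le20\sqrt n .$$
On this event $\|u(t)-u(0)\|\le2\|e(0)\|\le62\sqrt n$ for all $t$.

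Suppose there is a first time $t_1$ at which an initially inner neuron has a preactivation of absolute value $1$. Until then, every initially inner neuron satisfies $w_r(t)=w_r(0)+a_rh(t)$, with the common displacement
$$h(t)=\frac1{\sqrt m}\int_0^t\sum_ie_i(s)\,x_i\,ds .$$
Each of the other $k$ neurons changes $u_i$ by at most $4/\sqrt m$. Therefore
$$\Big|u_i(t)-u_i(0)-\frac{m-k}{\sqrt m}\,h(t)^Tx_i\Big|\le\frac{4k}{\sqrt m}\qquad(t\le t_1).$$
This gives $|h(t_1)^Tx_i|\le124\sqrt{n/m}+800p_0<\theta$ for every $i$, a contradiction.

So the initially inner neurons act linearly forever and contribute nothing to $\bar u$. Hence $|\bar u(t)|\le2k/\sqrt m\le200p_0\sqrt m$, and (9) completes the proof. ∎

**Lemma 4.9.** *If $m$ exceeds a constant depending only on $\sigma_*$, then every $y\in[-1,1]^n$ is fitted exactly by some $W$.*

*Proof.* Since $\sigma_*$ is odd, we may take all $a_r=1$. Every vector in $\mathbf 1^\perp$ is the vector of preactivations $(w^Tx_i)_i$ of some $w$.

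The function $\psi(b)=\frac1n\sum_i\sigma_*(bs_i)$ is odd and continuous. With $\mu=(2-\sigma_*(2))/4>0$,
$$\psi(2)=\frac{n_1}n\big(\sigma_*(2)-2\big)\le-\mu .$$
Give $j=\lceil\sqrt m/\mu\rceil$ neurons the preactivations $(bs_i)_i$, where $b\in[-2,2]$ solves $j\psi(b)/\sqrt m=\bar y$.

What remains to be fitted is a vector $y'\in\mathbf 1^\perp$ with $\|y'\|_\infty\le3+2/\mu$. Give each of the other neurons the preactivations $\sqrt m\,y'/(m-j)$. For large $m$ these lie in $[-1,1]$, so together these neurons output $y'$. ∎

### 4.3. Proof of Theorem A

**(a)** Put $A=C_0\beta^2n\ln^2n/\lambda^2$. Since $\ln m\le m/(2A)+\ln(2A)$, condition (8) holds whenever $m\ge2A\ln(2A/\delta)$.

Under (A1), take $K=3+\lceil2/\varepsilon\rceil$ and $\beta=C(\sigma,\varepsilon)(n/\lambda)^{1/(2K-2)}$. Then (2) holds, and
$$2A\ln(2A/\delta)\le C\beta^2\ln^3(n/\lambda)\,m_*\le C(n/\lambda)^\varepsilon m_*,$$
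with constants depending on $\sigma$ and $\varepsilon$. Proposition 4.6 now gives the claim.

For the three named activations, $\sigma'$ is bounded and holomorphic on a neighbourhood of the strip $|\operatorname{Im}z|\le1$. Cauchy's estimates give $M_k\le B(k-1)!$ for some $B$. So (2) holds with $K=3+\lceil\ln(B\sqrt{n/\lambda})\rceil$ and $\beta=3K$. This yields the factor $\ln^5(n/\lambda)$.

**(b)** Use the inputs of Subsection 4.2. Lemmas 4.7 and 4.9 give $\lambda_0\ge\lambda$ and $\min L=0$.

There is an absolute $c_0>0$ such that
$$\mathbb P[y_1+\dots+y_b\ge c_0\sqrt b]\ge0.4\qquad\text{for all }b\ge1 .$$
For large $b$ this follows from the central limit theorem. For the finitely many other $b$, it follows because the sum is symmetric and has no atoms.

Let $\ell=\ln(1/\delta)$ and $j=\max(1,\lfloor\ell\rfloor)$, so that $\ell/2\le j\le n$. Split the labels into $j$ blocks, each of size at least $n/(2j)$. Requiring all block sums to be large and of the same sign gives
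$$\mathbb P\Big[|\bar y|\ge\frac{c_0}2\sqrt{\ell/n}\Big]\ge2\cdot0.4^j .$$
This event is independent of the event in Lemma 4.8. Both occur with probability at least $1.96\cdot0.4^j>\delta$.

For $m\le Q^{-\varepsilon}m_*$, Lemma 4.8 gives $|\bar u(t)|\le Q^{-\varepsilon/4}\sqrt{\ell/n}\le\frac{c_0}4\sqrt{\ell/n}$. Hence, for all $t$,
$$L(W(t))\ge\frac n2\big(\bar y-\bar u(t)\big)^2\ge\frac{c_0^2}{32}\,\ell .$$

**(c)** Let $S=m^{-1/2}\sum_ra_r$. The flow for $1+\sigma_*$ with labels $y$ is the flow for $\sigma_*$ with labels $y-S\mathbf 1$. By Chebyshev's inequality and the central limit theorem, for large $m$ we have $|S|\le10$ and $|\bar y-S|\ge0.1$ with probability at least $0.9$, uniformly in $y$.

Condition on such signs and apply Lemma 4.8. For $m\le Q^{2-\varepsilon}$, the average output of the $\sigma_*$ network stays below $Q^{-\varepsilon/4}\le0.05$ in absolute value. So the loss stays above $\frac n2(0.05)^2=n/800$, with probability at least $0.9\cdot0.98>3/4$. ∎

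**Remark 4.10.** Proposition 4.6 uses only that $y$ is an odd $1$-Lipschitz image of a standard Gaussian vector, so it also covers standard Gaussian labels. With $K=3$ it shows that, under (A2), three bounded continuous derivatives already give the width $C(\sigma)\,n^{3/2}\lambda^{-5/2}\ln^3(n/\lambda)\ln(1/\delta)$. Our upper bound does not cover labels in $\{-1,1\}^n$, or softplus with independent signs. The lower bounds concern $\sigma_*$ and $1+\sigma_*$, and a particular activation such as tanh may need fewer nodes.

## 5. Appendix

**Lemma 5.1.** *The bounds (5) hold.*

*Proof.* The first bound follows from $\|\nabla^kg_v\|_F\le B\sqrt n\|v\|$ for $k=1,2$. By that bound and Theorem 3.1(a), it remains to prove $\mathbb EN_w(G)\le C\sqrt n$. For $\rho\ge1$ put
$$S_\rho=\sup_{\|z-w\|\le\rho}\|\nabla g_G(z)\|,\qquad S'=\sup_{\|z-w\|\le2}\|\nabla^2g_G(z)\| .$$
Then $S_\rho$ is the supremum, over $\|z-w\|\le\rho$ and $\|b\|\le1$, of the Gaussian process $\sum_iG_i\,\sigma'(z^Tx_i)\,b^Tx_i$. Between $(z,b)$ and $(\tilde z,\tilde b)$, its $i$-th coefficient changes by at most
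$$B|(z-\tilde z)^Tx_i|+B|(b-\tilde b)^Tx_i| .$$
So its increments are dominated by those of
$$\sqrt2B\sum_i\big(G_i'\,(z-w)^Tx_i+G_i''\,b^Tx_i\big),$$
where $G',G''$ are independent copies of $G$. Since $\mathbb E\|\sum_iG_ix_i\|\le\sqrt n$, the Sudakov–Fernique inequality gives
$$\mathbb ES_\rho\le\sqrt2B(\rho+1)\sqrt n .$$
The same argument applies to $\sum_iG_i\,\sigma''(z^Tx_i)(b^Tx_i)(b'^Tx_i)$, with three copies of $G$ and the bounds $M_2,M_3\le B$. It gives $\mathbb ES'\le4\sqrt3B\sqrt n$.

Each $S_\rho$ is $B\sqrt n$-Lipschitz in $G$, so $\mathbb E|S_\rho-\mathbb ES_\rho|\le B\sqrt n$. Hence $S^*=\sup_{j\ge0}2^{-j}S_{2^j}$ satisfies
$$\mathbb ES^*\le\sup_j2^{-j}\,\mathbb ES_{2^j}+\sum_{j\ge0}2^{-j}B\sqrt n\le5B\sqrt n .$$

Finally let $\|z-w\|\le1$, so that $\|\nabla g_G(z)\|\le S^*$. If $\|z'-w\|\le2$, the difference quotient in $N_w(G)$ is at most $S'$. If $2^j<\|z'-w\|\le2^{j+1}$ with $j\ge1$, then $\|z'-z\|\ge2^{j-1}$, and the quotient is at most $2S_{2^{j+1}}/2^{j-1}\le8S^*$. Therefore $N_w(G)\le S'+9S^*$, which proves the claim. ∎
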